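\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\KK}{\mathcal K}
\newcommand{\DD}{\mathsf D}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\ua}{\underline\alpha}
\newcommand{\oa}{\overline\alpha}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\allowdisplaybreaks
\title{\textbf{Minimax estimation of spatially varying damping and volatility
for linear parabolic SPDEs in two space dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear parabolic stochastic partial differential equation (SPDE) on the unit
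square is driven by a $Q$-Wiener process whose damping parameter $\alpha(x)$ and
volatility $\sigma(x)$ are unknown functions of H\"older smoothness $s$. We find
the exact pointwise minimax rates for both functions, logarithmic factors
included, from $n$ high frequency spatio-temporal observations. Up to logarithms
the rate at $x_0$ is $n^{-s_*/(2s_*+2)}$, where $s_*=\max\{s,2\alpha(x_0)-1\}$.
For $s<2\alpha(x_0)-1$ it is therefore polynomially faster than the classical
nonparametric rate and does not depend on $s$. In this regime it is attained by
an estimator with negligible bias. We assume
$s>\max\{1,\oa,2\oa-2\}$, where $\oa$ is an upper bound for $\alpha$.
\begin{center}\textbf{Keywords and phrases}\end{center}
Damping function, high frequency data, minimax rate, multifractional noise,
phase transition, stochastic partial differential equations.
\end{abstract}

\section{Introduction}
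Let $D=(0,1)^2$. Our subject is nonparametric estimation for the SPDE
\begin{equation}\label{spde}
\dd X_t(x)=\{\theta_2\nabla^2+\theta_1\partial_1+\eta_1\partial_2+\theta_0\}
X_t(x)\,\dd t+\dd W^Q_t(x),\qquad (t,x)\in[0,1]\times D,
\end{equation}
under the Dirichlet boundary condition, with the driving process
\begin{equation}\label{noise}
W^Q_t(x)=\sigma(x)\sum_{l\in\mathbb N^2}\mu_l^{-\alpha(x)/2}e_l(x)w_l(t).
\end{equation}
Here $e_l(x)=2\sin(\pi l_1x_1)\sin(\pi l_2x_2)$, $\mu_l=\pi^2|l|^2+\mu_0$, and
the $w_l$ are independent Brownian motions. The damping function $\alpha$ and the
volatility function $\sigma$ are to be estimated. The constants
$\theta_0,\theta_1,\eta_1,\theta_2,\mu_0$ and the initial value are also unknown.

Equations of this type describe fields such as sea surface temperature
anomalies \cite{PO}. The damping parameter determines how rough the field is,
and roughness need not be the same at all locations. Formula \eqref{noise} lets
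it vary in the manner of multifractional Brownian motion \cite{PLV,BJR}.
Ruzayqat et al.\,\cite{Ruz} recently studied computation and inference for
static Whittle--Mat\'ern fields of varying smoothness.

High frequency inference for parabolic SPDEs was developed by Bibinger and Trabs
\cite{BT}, Chong \cite{Chong} and Hildebrandt and Trabs \cite{HT}, and on the
square by Tonaki et al.\,\cite{TKU23}. Bossert \cite{Bos} estimated a constant
damping parameter from temporal increments. Our starting point is Tonaki et
al.\,\cite{TKU25}. From $N$ time points and $m\asymp N$ spatial points they
estimate a constant $\alpha\in(0,2)$ with error $\OO_\PP((mN)^{-1/2})$ by
comparing realized variations on two scales, and they estimate the coefficients
with the loss of a factor $\log N$. A small noise version with $\alpha\in(0,3)$
is given in \cite{TKU26}. To our knowledge, no rate of estimation is known for a
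damping parameter that varies in space.

The closest results concern the Hurst function of a multifractional Brownian
motion, see Benassi et al.\,\cite{BCI}, Coeurjolly \cite{Coe} and Shen and Hsing
\cite{SH}. The last paper shows that local smoothing of quadratic variations is
rate optimal. Up to a logarithm, the optimal rate there is Stone's rate
\cite{Stone} for regression with the same number of observations. This suggests
the rate $n^{-s/(2s+2)}$ for our problem, where $n=mN$ and $s$ is the smoothness
of $\alpha$ and $\sigma$.

We show that this is false in general. Up to logarithmic factors, which we
determine exactly, the minimax rate for $\alpha(x_0)$ and for $\sigma(x_0)$ is
\begin{equation*}
n^{-s_*/(2s_*+2)},\qquad s_*=\max\{s,\,2\alpha(x_0)-1\}.
\end{equation*}
The reason is that the data provide two estimators of $(\alpha,\sigma)$ at every
grid point, both with error of order about $N^{-1/2}$. The first uses spatial
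differences, and its errors at different points are almost uncorrelated. The
second, available when $\alpha>1$, uses realized covariations with a few distant
points. Its error, as a function of $x$, has the smoothness $\alpha-1$ of the
noise. We smooth the \emph{difference} of the two estimators. The unknown
functions cancel in this difference, so no smoothing bias arises. A lower bound
shows that one cannot do better.

Several tools are borrowed. Two-scale ratios of quadratic variations come from
Istas and Lang \cite{IL} and \cite{TKU25}. The logarithmic mixing of $\alpha$ and
$\log\sigma^2$ is familiar from Brouste and Fukasawa \cite{BF}. Correcting a
pilot estimator by smoothing residuals is in the spirit of Hjort and Glad
\cite{HG}, and the aliasing of modes on a grid is treated as in Hildebrandt
\cite{Hil}.

Section \ref{sec2} fixes the setting. Section \ref{sec3} constructs the
estimators and states their properties. Section \ref{sec4} gives the matching
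lower bounds. All proofs are collected in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}
We put $\nu=\log\sigma^2$ and $\vartheta(x)=(\alpha(x),\nu(x))$. The space $C^s$
consists of the functions whose derivatives up to order $\lceil s\rceil-1$ are
bounded, those of top order being H\"older continuous with exponent
$s+1-\lceil s\rceil$. Fix $x_0\in D$, $s>1$, $0<\ua<\oa<\infty$ and
$R>20\vee\oa$. The parameter space $\Theta$ is defined by the following
condition.
\begin{description}
\item[{[A1]}] $\ua\le\alpha\le\oa$, and $\|\alpha\|_{C^s},\|\nu\|_{C^s}\le R$.
The constants satisfy $|\theta_0|,|\theta_1|,|\eta_1|\le R$ and
$\theta_2,\ \mu_0+2\pi^2\in[1/R,R]$. The initial value is deterministic and
$\|X_0\|_{L^2}\le R$.
\end{description}
Let $\Theta_1$ be the subset on which $\sigma$ is constant and $\Theta_2$ the
subset on which $\alpha$ is constant. The $Q_1$- and $Q_2$-models of
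\cite{TKU25} correspond to a constant $\alpha$ and to $\sigma(x)$ proportional to
$\ee^{-(\theta_1x_1+\eta_1x_2)/(2\theta_2)}$. For the upper bounds we use two
more conditions.
\begin{description}
\item[{[A2]}] $s>\oa$.
\item[{[A3]}] $s>2\oa-2$.
\end{description}
In the range $\oa<2$ of \cite{TKU25}, [A3] follows from [A2], and both hold for
every $s\ge2$.

The Dirichlet operator $H=-\nabla^2+\mu_0$ has eigenpairs $(\mu_l,e_l)$. The
kernel of $H^{-b}$ is
\[
G_b(x,y)=\frac1{\Gamma(b)}\int_0^\infty v^{b-1}\ee^{-vH}(x,y)\,\dd v .
\]
For $x\ne y$ it is positive and smooth in $(b,x,y,\mu_0)$, and
$\partial_{\mu_0}G_b=-bG_{b+1}<0$. Inserting a factor $\ee^{-\epsilon\mu_l}$ in
\eqref{noise} and letting $\epsilon\to0$, we see that $W_1^Q$ has the covariance
kernel
\begin{equation}\label{Q}
Q(x,y)=\sigma(x)\sigma(y)G_{b(x,y)}(x,y),\qquad
b(x,y)=\frac{\alpha(x)+\alpha(y)}2 .
\end{equation}
Since $0<Q(x,y)\le C|x-y|^{(\ua\wedge1)-2}$, the mild solution
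\[
X_t(x)=\int_Dp_t(x,y)X_0(y)\,\dd y
+\int_0^t\langle p_{t-u}(x,\cdot),\dd W^Q_u\rangle
\]
is a well-defined Gaussian field. Here $p_t$ is the Dirichlet heat kernel of the
drift in \eqref{spde}.

We observe $X_{t_i}(x)$ for $t_i=i\Delta$, $i=1,\dots,N$, and
$x\in D\cap\delta\mathbb Z^2$, where $\Delta=1/N$ and $\delta=1/M$. As in
\cite{TKU25} the design is balanced: $\tau=\Delta/\delta^2\in[1/R,R]$. We write
\[
m=M^2,\qquad n=mN,\qquad L=\log m,\qquad a=\alpha(x_0).
\]
For $K\in[M/L,ML]$ we define two bandwidths and a rate by
\begin{gather*}
h_1=(NK^2)^{-1/(2s+2)},\qquad h_2=K^{-1/a},\\
r(K)=\frac1{\sqrt N K(h_1\vee h_2)}
=\min\bigl\{(NK^2)^{-s/(2s+2)},\ N^{-1/2}K^{-1+1/a}\bigr\}.
\end{gather*}
Finally, let $a_0=(s+3)/4$ and $a_1=(1+a_0)/2$, so that $1<a_1<a_0<(s+1)/2$. We
fix $r_0>0$ so small that $B(x_0,4r_0)\subset D$ and that, on $\Theta$, the
inequality $a\ge a_0$ implies $\alpha\ge a_1$ on this ball.

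\section{Estimation of the damping and volatility functions}\label{sec3}
\subsection{An estimator based on spatial differences}
Fix an integer $p\ge\max\{s/2,\oa+1\}$. Let $\DD_\delta$ be the $p$-th power of
the five point Laplacian
$f\mapsto\sum_{e\in\mathbb Z^2,|e|=1}f(\cdot+\delta e)-4f$. Its symbol is
$d(\delta\xi)$ with $d(\xi)=(2\cos\xi_1+2\cos\xi_2-4)^p$. Put
$Z^k_i(x)=\DD_{k\delta}X_{t_i}(x)$ for $k=1,2$, $I=\{i:N/2\le i<N\}$, and
\begin{gather*}
V_k(x)=\frac1{|I|}\sum_{i\in I}Z_i^k(x)^2\quad(k=1,2),\qquad
V_3(x)=\frac1{|I|}\sum_{i\in I}Z^1_i(x)Z^1_{i+1}(x),\\
\psi(b,t)=\frac1{(2\pi)^2}\int_{\mathbb R^2}
d(\xi)^2|\xi|^{-2-2b}\ee^{-t|\xi|^2}\dd\xi .
\end{gather*}
It will be shown that $V_k(x)$ is close to $v_k(x)$, where
\begin{equation}\label{v}
v_1=\frac{\ee^{-L\zeta}}{2\theta_2}\psi(\alpha,0),\qquad v_2=4^\alpha v_1,\qquad
v_3=\frac{\ee^{-L\zeta}}{2\theta_2}\psi(\alpha,\theta_2\tau),\qquad
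\zeta=\alpha-\frac\nu L .
\end{equation}
At each grid point of $B(x_0,r_0)$ we therefore define
$\wt\alpha,\wt\theta_2,\wt\zeta$ by
\[
\wt\alpha=\frac{\log(V_2/V_1)}{\log4},\qquad
\frac{\psi(\wt\alpha,\wt\theta_2\tau)}{\psi(\wt\alpha,0)}=\frac{V_3}{V_1},\qquad
\wt\zeta=-\frac1L\log\frac{2\wt\theta_2V_1}{\psi(\wt\alpha,0)},
\]
and we set $\wt\nu=L(\wt\alpha-\wt\zeta)$ and $\wt\vartheta=(\wt\alpha,\wt\nu)$.

\subsection{An estimator based on distant covariations}
Let $\Delta_iX=X_{t_{i+1}}-X_{t_i}$ and
\[
\wh Q(x,y)=\frac N{|I|}\sum_{i\in I}\Delta_iX(x)\,\Delta_iX(y).
\]
We use the finitely many reference points $y_1,\dots,y_J$ provided by Lemma
\ref{rank}, each moved to a nearest grid point. They do not depend on the unknown
parameter. By \eqref{Q},
\[
(Q(x,y_k))_{k\le J}=F(x,\vartheta(x);\varpi),\qquad
\varpi=(\vartheta(y_1),\dots,\vartheta(y_J),\mu_0),
\]
where $F$ is a known function, smooth for $x$ near $x_0$. Let $\wt\mu_0$ be the
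value for which the right side of \eqref{Q} at $(y_1,y_2)$, computed with
$\wt\vartheta$, equals $\wh Q(y_1,y_2)$. This gives a plug-in estimator
$\wt\varpi$. At grid points near $x_0$ we define
\[
\check\vartheta(x)=\wt\vartheta(x)
+\bigl[\partial_\vartheta F(x,\wt\vartheta(x);\wt\varpi)\bigr]^+
\Bigl\{(\wh Q(x,y_k))_{k\le J}-F(x,\wt\vartheta(x);\wt\varpi)\Bigr\},
\]
where $B^+=(B^{\mathsf T}B)^{-1}B^{\mathsf T}$. We write
$\check\vartheta=(\check\alpha,\check\nu)$ and
$\check\zeta=\check\alpha-\check\nu/L$.

\subsection{The combined estimators}
Let $\KK_hf=\sum_x\mathsf k_h(x)f(x)$ be the value at $x_0$ of the local
polynomial fit of degree $\lceil s\rceil-1$ to a grid function $f$, with
bandwidth $h$ and a smooth nonnegative kernel supported in the unit ball. Let
$h_0$ be a large fixed multiple of $\delta$. For $h\in[h_0,r_0]$ the normalized
design matrix is a Riemann sum of a positive definite matrix and is uniformly
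invertible. Hence $\KK_hf=f(x_0)$ for polynomials of degree $<s$, the weights
vanish outside $B(x_0,h)$, and
\begin{equation}\label{weights}
|\mathsf k_h(x)|\le C(\delta/h)^2,\qquad
\sum_x|\mathsf k_h(x)-\mathsf k_{h'}(x)|\le C|\log(h/h')| .
\end{equation}
Given $K$, put $\wh h=K^{-1/\wt a}$ with $\wt a=\KK_{h_0}\wt\alpha$, and
\begin{equation}\label{S}
\mathcal S_K(\wt\phi,\check\phi)=
\begin{cases}
\KK_{h_1}\wt\phi,&\wh h\le h_1,\\
\KK_{h_0}\check\phi+\KK_{\wh h}(\wt\phi-\check\phi),&\wh h>h_1.
\end{cases}
\end{equation}
Let $\wh\nu=\mathcal S_{M/L}(\wt\nu,\check\nu)$,
$\wh\zeta=\mathcal S_{ML}(\wt\zeta,\check\zeta)$ and $\bar h=M^{-1/(s+1)}$. We
treat four problems.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|l|l}\hline
&space&target $\phi_0$&estimator $\wh\phi$&rate $\rho_N$\\\hline
(a)&$\Theta$&$\alpha(x_0)$&$\wh\zeta+\wh\nu/L$&$r(ML)+r(M/L)/L$\\
(b)&$\Theta$&$\nu(x_0)$&$\wh\nu$&$r(M/L)$\\
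(c)&$\Theta_1$&$\alpha(x_0)$&$\wh\zeta+\KK_{\bar h}\wt\nu/L$&$r(ML)$\\
(d)&$\Theta_2$&$\nu(x_0)$&
$\mathcal S_M(L(\KK_{\bar h}\wt\alpha-\wt\zeta),\check\nu)$&$r(M)$\\\hline
\end{tabular}
\end{center}
If $\wh\phi$ is undefined or exceeds $2R$ in absolute value, it is set to zero.

\begin{thm}\label{upper}
Assume [A1] and [A2], and in problems (a)--(c) also [A3]. There is a constant $C$
such that, for all large $N$ and uniformly over the parameter space,
\[
\EE\bigl[(\wh\phi-\phi_0)^2\bigr]\le C\rho_N^2 .
\]
\end{thm}

In the next statement $d_W$ is the $L^1$-Wasserstein distance.

\begin{thm}\label{normal}
Under the same assumptions, for each $\epsilon>0$ there are $c,C>0$ with the
following property. For all large $N$ and every parameter with
$2\alpha(x_0)-1\ge s+\epsilon$, there is $\varsigma_N^2\le C$ such that
\[
d_W\bigl(\rho_N^{-1}(\wh\phi-\phi_0),\,\mathcal N(0,\varsigma_N^2)\bigr)\le CN^{-c}.
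\]
In particular, $|\EE[\wh\phi]-\phi_0|\le CN^{-c}\rho_N$.
\end{thm}

\begin{rmk}\
\begin{itemize}
\item[(i)] The rate depends on the unknown value $\alpha(x_0)$, and the
estimators adapt to it. They use $s$ and the bounds in [A1]. The rates for
$\nu(x_0)$ and $\sigma(x_0)$ are the same.
\item[(ii)] In the Gaussian white noise model, every rate optimal pointwise
estimator has a worst case bias of the order of the rate \cite{DS}. Theorem
\ref{normal} shows that this trade-off is absent when $s<2\alpha(x_0)-1$. We do
not compute $\varsigma_N^2$.
\end{itemize}
\end{rmk}

\section{Optimality of the rates}\label{sec4}
\begin{thm}\label{lower}
Let $s>1$ and fix $a\in(\ua,\oa)$. In each of the problems (a)--(d) there is
$c>0$ such that, for all large $N$,
\[
\inf_T\sup\PP\bigl(|T-\phi_0|\ge c\rho_N\bigr)\ge\frac14 .
\]
The infimum is over all estimators. The supremum is over the elements of the
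parameter space that satisfy $\|\alpha-a\|_\infty\le N^{-1/2}$.
\end{thm}

On this neighbourhood, the values of $\rho_N$ computed with $a$ and with
$\alpha(x_0)$ are asymptotically equal. Thus $\rho_N$ is the local minimax rate
at every value of the damping parameter. Away from the boundary $s=2a-1$ it has
the following order.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|l|l}\hline
&$s>2a-1$&$s<2a-1$\\\hline
(a) $\alpha(x_0)$&$n^{-\frac s{2s+2}}(\log n)^{-\frac1{s+1}}$&
$n^{-\frac12+\frac1{4a}}(\log n)^{-\frac{1\wedge(a-1)}a}$\\
(b) $\sigma(x_0)$&$n^{-\frac s{2s+2}}(\log n)^{\frac s{s+1}}$&
$n^{-\frac12+\frac1{4a}}(\log n)^{\frac{a-1}a}$\\
(c) $\alpha(x_0)$, constant $\sigma$&$n^{-\frac s{2s+2}}(\log n)^{-\frac s{s+1}}$&
$n^{-\frac12+\frac1{4a}}(\log n)^{-\frac{a-1}a}$\\
(d) $\sigma(x_0)$, constant $\alpha$&$n^{-\frac s{2s+2}}$&
$n^{-\frac12+\frac1{4a}}$\\\hline
\end{tabular}
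\end{center}

\begin{rmk}\
\begin{itemize}
\item[(i)] The fast regime occurs within the range of \cite{TKU25}. For example,
$s=2$ and $a=7/4$ give the exponent $5/14$ in place of $1/3$. By (d), it already
occurs for a volatility function multiplying a $Q$-Wiener process with constant
damping.
\item[(ii)] A comparison of (b) and (d) gives the exact logarithmic price that
the volatility estimator pays for an unknown damping function.
\item[(iii)] The gain relies on the form \eqref{noise}, in which the unknown
functions also modulate the low modes. We make no claim about other definitions
of noise of variable order. Theorem \ref{lower} does not need [A2] or [A3], and
we do not know whether it is sharp without them.
\end{itemize}
\end{rmk}

\section{Proofs}\label{sec5}
The following conventions are used throughout.
\begin{enumerate}
\item Constants $c,C>0$ are uniform over the parameter space and may change from
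line to line. $A\lesssim B$ means $A\le CB$, and $N$ is large. A quantity is
\emph{negligible} if it is $\OO(N^{-k})$ for every $k$.
\item Until Subsection \ref{seclow} we assume [A2], and we fix $\gamma$ with
$\max\{2s/(s+1),2-1/\oa\}<\gamma<s\wedge2$. Then $\gamma>1$ and
\begin{equation}\label{small}
L^C\delta^\gamma\le N^{-c}r(K),\qquad M/L\le K\le ML .
\end{equation}
\item Let $g_v(z)=(4\pi v)^{-1}\ee^{-|z|^2/(4v)}$ and $\beta=(\theta_1,\eta_1)$.
Removing the first order terms by an exponential weight and using the method of
images, we have
\begin{equation}\label{heat}
p_u(x,y)=\ee^{\theta_0u}g_{\theta_2u}(y-x-\beta u)+\OO(\ee^{-c/u})
\end{equation}
for $x\in B(x_0,3r_0)$, $y\in D$ and $u\le1$. All derivatives of the remainder in
$(u,x)$ obey the same bound.
\item For a kernel $\Psi$ we write $\Psi(f,f')=\iint\Psi(y,y')f(y)f'(y')\,\dd
y\,\dd y'$, and $\|f\|_Q^2=Q(f,f)$. Note that
$|Q(f,f')|\lesssim\|f\|_1\|f'\|_\infty$.
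\end{enumerate}

\subsection{The covariance kernel at small scales}
We call $f$ an \emph{$(x,\ell)$-atom} if it is supported in $B(x,\ell)$ and
annihilates all polynomials of degree $<s$.

\begin{lem}\label{local}
Let $x,x'\in B(x_0,2r_0)$ and $b=b(x,x')$. Let $f$ be an $(x,\ell)$-atom and $f'$
an $(x',\ell)$-atom, with $\ell$ sufficiently small. Let $q=2/(\ua\wedge1)$. If
$b\ge a_1$, we may also take $q=1$, and then $f,f'$ may be measures. Put
\[
A=\ell^{2b-2/q}\|f\|_1\|f'\|_q,\qquad
Q^0(f,f')=\frac{\sigma(x)\sigma(x')}{(2\pi)^2}
\int\hat f(\xi)\overline{\hat f'(\xi)}\,|\xi|^{-2b}\dd\xi .
\]
Then $|Q(f,f')|\lesssim A$, and
\begin{equation}\label{freeze}
|Q(f,f')-Q^0(f,f')|\lesssim A\,\ell^\omega|\log\ell|^C
\end{equation}
with $\omega=1$. If $x=x'$ and $f,f'$ are even about $x$, then \eqref{freeze}
holds with $\omega=\gamma$. The same is true if $\sigma$ is replaced by any
function bounded in $C^s$ on the two balls.
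\end{lem}

\begin{proof}
By the method of images, on $B(x_0,3r_0)^2$,
\begin{equation}\label{rep}
Q(y,y')=\int_0^1m_v(y,y')g_v(y-y')\frac{\dd v}v+Q_1(y,y'),\qquad
m_v=\frac{\sigma(y)\sigma(y')\ee^{-\mu_0v}v^{b(y,y')}}{\Gamma(b(y,y'))},
\end{equation}
where $Q_1$ is a smooth function of $y,y'$ and of the values of $\alpha,\sigma$
at these points.

For a kernel $\Psi$ on $B(x,\ell)\times B(x',\ell)$ and $\varrho\ge\ell$, let
$\|\Psi\|_{(\varrho)}$ be its norm in the mixed space $C^s_y(C^s_{y'})$ when
$\varrho$ is taken as the unit of length. This norm is submultiplicative up to a
constant. Taylor's formula in each variable gives
\[
|\Psi(f,f')|\lesssim(\ell/\varrho)^{2s}\|\Psi\|_{(\varrho)}\|f\|_1\|f'\|_1 .
\]
From now on let $\varrho=\ell\vee\sqrt v$. For $v>\ell^2$ we combine this with
$\|g_v\|_{(\sqrt v)}\lesssim1/v$ and $\|f'\|_1\lesssim\ell^{2-2/q}\|f'\|_q$. For
$v\le\ell^2$ we use H\"older's inequality. The result is
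\begin{equation}\label{scale}
|(\Psi g_v)(f,f')|\lesssim A\ell^{-2b}\|\Psi\|_{(\varrho)}\times
\begin{cases}(\ell^2/v)^{1/q},&v\le\ell^2,\\(\ell^2/v)^{s+1},&v>\ell^2.\end{cases}
\end{equation}
With the constant $m^0_v=\sigma(x)\sigma(x')v^b/\Gamma(b)$, we have
$Q^0(f,f')=\int_0^\infty(m_v^0g_v)(f,f')\,\dd v/v$. Since $1/q<b<s$,
\eqref{scale} yields $|Q^0(f,f')|\lesssim A$. The part $v>1$ of this integral and
the term $Q_1(f,f')$ are both $\OO(A\ell^{2s+2-2b})=\OO(A\ell^2)$.

Let $m^1_v$ be the linear term in the Taylor expansion of $m_v$ at $(x,x')$. For
$v\le1$ we have $\|m_v\|_{(1)}\lesssim E_v:=v^{b-C\ell}(1+|\log v|)^C$. Hence
\[
\|m_v-m^0_v\|_{(\varrho)}\lesssim\varrho E_v,\qquad
\|m_v-m_v^0-m_v^1\|_{(\varrho)}\lesssim\varrho^\gamma E_v .
\]
In the even case $(m_v^1g_v)(f,f')=0$, by the reflection
$(y,y')\mapsto(2x-y,2x-y')$. We insert these bounds in \eqref{scale} and
integrate over $v\le1$. As $b-C\ell>1/q$ and $b+\omega/2<s+1$, the integral is
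dominated by $v\asymp\ell^2$. This proves \eqref{freeze}, and hence also
$|Q(f,f')|\lesssim A$.
\end{proof}

\subsection{Spatial differences}
Put $\bar Z^k_i(x)=Z_i^k(x)/(\sigma(x)\delta^{\alpha(x)})$.

\begin{lem}\label{space}
Let $x,x'\in B(x_0,r_0)$, $z=(x'-x)/\delta$ and $1/2\le t_i\le t_{i+j}\le1$. Then
\[
\cov\bigl[\bar Z_i^k(x),\bar Z_{i+j}^{k'}(x')\bigr]
=\Upsilon+\OO\Bigl(\frac{L^C\delta^\omega}{1+j}\Bigr),
\]
with $\omega=1$ in general and $\omega=\gamma$ if $x=x'$. Here, with $b=b(x,x')$,
\[
\Upsilon=\frac1{2\theta_2(2\pi)^2}\int\frac{d(k\xi)d(k'\xi)}{|\xi|^{2+2b}}
\ee^{-\theta_2\tau j|\xi|^2}\cos(\xi\cdot z)\,\dd\xi,\qquad
|\Upsilon|\lesssim(1+j+|z|^2)^{-2}.
\]
\end{lem}

\begin{proof}
Let $f_u(y)=\DD_{k\delta}[p_u(\cdot,y)](x)$, define $f'_u$ in the same way from
$(k',x')$, and put $u'=u+j\Delta$. Before normalization, the covariance equals
$\int_0^{t_i}Q(f_u,f'_{u'})\,\dd u$.

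For $u'>L^{-4}$ we have $\|f'_{u'}\|_\infty\lesssim L^C\delta^{2p}$, while
$\int_0^1\|f_u\|_1\dd u\lesssim\delta^2$. This range contributes
$\OO(L^C\delta^{2b+4})$, which is admissible since $1+j\lesssim\delta^{-2}$.

Let $u'\le L^{-4}$ and $\ell=L(\delta+\sqrt{u'})$. Expanding \eqref{heat} in
$\beta u$ and $\theta_0u$ gives, up to a negligible error,
\[
f_u=f_{u,0}+\sqrt u\,f_{u,1}+u\,f_{u,2},\qquad
f_{u,0}=(\DD_{k\delta}g_{\theta_2u})(\cdot-x),\qquad
f_{u,1}=-\sqrt u\,\beta\cdot\nabla f_{u,0}.
\]
Each $f_{u,\iota}$ is $\DD_{k\delta}$ applied to a function whose derivatives of
order $k_1$ are $\OO(u^{-k_1/2}g_{Cu}(\cdot-x))$ for all $k_1\ge0$. It therefore
annihilates polynomials of degree $<2p$, has negligible tails outside
$B(x,\ell)$, and satisfies
\[
\|f_{u,\iota}\|_{q_1}\lesssim u^{1/q_1-1}(1+u/\delta^2)^{-p},\qquad q_1\ge1 .
\]
After a negligible modification that preserves parity, it is an $(x,\ell)$-atom.
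Moreover $f_{u,0}$ is even and $f_{u,1}$ is odd about $x$. We decompose $f'_{u'}$
likewise and apply Lemma \ref{local} to all pairs. If $x=x'$, the leading pair is
even, and $Q^0$ vanishes on pairs of opposite parity. With $\bar u=u/\delta^2$
and $\bar u'=\bar u+\tau j$, we obtain
\[
|Q(f_u,f'_{u'})-Q^0(f_{u,0},f'_{u',0})|\lesssim
L^C\delta^{2b-2+\omega}(1+\bar u)^{-p}(\bar u')^{1/q-1}
(1+\bar u')^{b+\omega/2-p-1/q}.
\]
Since $b+\omega/2\le p$, the integral in $u$ is
$\OO(L^C\delta^{2b+\omega}/(1+j))$.

By the Fourier formula, $\int_0^\infty Q^0(f_{u,0},f'_{u',0})\,\dd u
=\sigma(x)\sigma(x')\delta^{2b}\Upsilon$. The integrand is
$\OO(\delta^{4p}(u')^{b-1-2p})$, so the range $u'>L^{-4}$ may be included. This
proves the expansion. Finally, $\Upsilon$ is bounded, and it is a bounded
multiple of $\int_0^\infty v^b(\DD_k\DD_{k'}g_{v+\theta_2\tau j})(z)\,\dd v$. For
large $j+|z|^2$ the finite difference here is $\OO((v+j+|z|^2)^{-2p-1})$, which
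gives the decay of $\Upsilon$.
\end{proof}

Let $\varepsilon_k(x)=V_k(x)/v_k(x)-1$. The mean of $X_t$ is smooth for
$t\ge1/2$, so $\EE[\bar Z_i^k(x)]=\OO(\delta^{2p-\oa})=\OO(\delta^2)$. Since
$\sigma^2\delta^{2\alpha}=\ee^{-L\zeta}$, Lemma \ref{space} gives
\begin{equation}\label{eps}
\varepsilon_k(x)=\varepsilon^\circ_k(x)+\OO(L^C\delta^\gamma)
\quad\text{in every }L^{q_1}(\PP),\ q_1<\infty,
\end{equation}
where $\varepsilon^\circ_k(x)$ is a centred quadratic form in the centred
observations. For fixed $(i,x)$, the sum of the squared covariances in Lemma
\ref{space} over all times and all $x'\in B(x,2h)$ is $\OO(1+L^Ch^2)$. Wick's
formula therefore yields
\begin{equation}\label{var}
\VV[\varepsilon_k^\circ(x)]\lesssim\frac1N,\qquad
\VV[\KK_h(\chi\varepsilon_k^\circ)]\lesssim\frac1{NM^2h^2}
\end{equation}
for bounded deterministic $\chi$ and $h_0\le h\le\bar h$.

\subsection{Temporal increments}
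\begin{lem}\label{time}
Suppose that $a\ge a_0$. Let $x,y\in B(x_0,r_0)$ and $i\in I$.
\begin{itemize}
\item[(i)] The covariance matrix of $(\Delta_iX(x))_{i\in I}$ has operator norm
$\OO(\Delta)$.
\item[(ii)] Let $h$ be small, let the measure $\Lambda$ be an $(x_0,h)$-atom of
bounded total variation, and let $\chi$ be bounded in $C^s(B(x_0,h))$. Then
$\VV[\Lambda(\chi\Delta_iX)]\lesssim\Delta h^{2a-2}$.
\item[(iii)] If $|x-y|$ is bounded below, then
$\cov[\Delta_iX(x),\Delta_iX(y)]=\Delta\{Q(x,y)+\OO(\delta^\gamma)\}$.
\end{itemize}
\end{lem}

\begin{proof}
For a measure $\lambda$ of bounded variation on $B(x_0,r_0)$, let
$f_u=\int p_u(x,\cdot)\lambda(\dd x)$ for $u>0$ and $f_u=0$ for $u\le0$. The
centred part of $\lambda(\Delta_iX)$ is $\sum_{j=0}^i\xi_{i,j}$, where
\[
\xi_{i,j}=\int_{t_{i-j}}^{t_{i-j+1}}
\langle f_{t_{i+1}-t}-f_{t_i-t},\dd W_t^Q\rangle .
\]
These variables are independent when either index is fixed. Their standard
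deviations $\kappa_j$ do not depend on $i$, and
\[
\kappa_0,\kappa_1\lesssim\Delta^{1/2}\sup_u\|f_u\|_Q,\qquad
\kappa_j\le\Delta^{3/2}\sup_{|u-j\Delta|\le\Delta}\|\partial_uf_u\|_Q\quad(j\ge2).
\]
The variance of $\lambda(\Delta_iX)$ is at most $\sum\kappa_j^2$, and the norm of
the covariance matrix is at most $(\sum\kappa_j)^2$. Let $\lambda_z$ be the
translate of $\lambda$ by $z$. By \eqref{heat}, for $\iota=0,1$ and
$\varrho\le r_0$,
\begin{equation}\label{shift}
u^\iota\partial_u^\iota f_u=\int_{|z|\le\varrho}k_{u,\iota}(z)\lambda_z\,\dd z
+\OO(u^{-1}\ee^{-c\varrho^2/u})\quad\text{in }L^\infty(D),
\end{equation}
where $|k_{u,\iota}|\lesssim g_{Cu}$ and $\int k_{u,1}=\OO(u)$.

(i) Take for $\lambda$ the unit mass at $x$, and $\varrho=r_0$. Since
$\alpha\ge a_1>1$, \eqref{rep} shows that $Q$ is H\"older continuous on
$B(x_0,3r_0)^2$. Thus $\|\lambda_z\|_Q\lesssim1$ and
$\|\lambda_z-\lambda\|_Q\lesssim|z|^c$. By \eqref{shift}, $\|f_u\|_Q\lesssim1$
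and $\|\partial_uf_u\|_Q\lesssim u^{c-1}$. Hence
$\sum\kappa_j\lesssim\Delta^{1/2}$.

(ii) Take $\lambda=\chi\Lambda$. It suffices to show
$\|u^\iota\partial_u^\iota f_u\|_Q\lesssim h^{a-1}$ for $\iota=0,1$. Let
$u_0=h^{1/(1+\lceil s\rceil/2)}$. For $u\ge u_0$, the vanishing moments of
$\Lambda$ give
\[
\|u^\iota\partial_u^\iota f_u\|_\infty\lesssim h^su^{-1-\lceil s\rceil/2}
\le h^{s-1}\le h^{a-1}.
\]
For $u<u_0$ we use \eqref{shift} with $\varrho=u^{1/4}$. The remainder is smaller
than any power of $h$. Lemma \ref{local}, with $q=1$ and with $\sigma$ replaced
by $\chi(\cdot-z)\sigma$, gives
$\|\lambda_z\|_Q\lesssim h^{\alpha(x_0+z)-1}$. This is $\OO(h^{a-1})$, because
$|z||\log h|\lesssim1$.

(iii) With $\Phi(u,u')=Q(p_u(x,\cdot),p_{u'}(y,\cdot))$, the covariance is
\[
\int_0^\Delta\Phi(u,u)\,\dd u+\int_0^{t_i}\!\bigl\{\Phi(u+\Delta,u+\Delta)
-\Phi(u+\Delta,u)-\Phi(u,u+\Delta)+\Phi(u,u)\bigr\}\dd u .
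\]
Near $(x,y)$ the kernel $Q$ is $C^\gamma$. Split it into its affine Taylor
polynomial at $(x,y)$ and a remainder. By \eqref{heat}, the polynomial
contributes to $\Phi$ a smooth function on $[0,1]^2$ with value $Q(x,y)$ at the
origin. The contribution of the remainder is $\OO((u+u')^{\gamma/2})$, and its
mixed derivative is $\OO(u^{\gamma/2-2})$ for $u'\asymp u$. The covariance is thus
$\Delta Q(x,y)+\OO(\Delta^{1+\gamma/2}+\Delta^2\int_\Delta^1u^{\gamma/2-2}\dd u)$,
which is the claim.
\end{proof}

For jointly Gaussian centred vectors $\xi,\xi'$ with covariance matrices
$\Sigma,\Sigma'$, Wick's formula gives
$\VV[\sum_i\xi_i\xi_i']\le2\|\Sigma'\|\operatorname{tr}\Sigma$. The means of the
increments are $\OO(\Delta)$, so by (i) they change $\wh Q$ only by $\OO(\Delta)$.
Hence, if $a\ge a_0$ and $|x-y|$ is bounded below,
\begin{equation}\label{Qhat}
\wh Q(x,y)=Q(x,y)+Q^\circ(x,y)+\OO(\delta^\gamma)
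\quad\text{in every }L^{q_1}(\PP),\ q_1<\infty,
\end{equation}
where $Q^\circ$ is a centred quadratic form. With $\Lambda,\chi$ as in (ii),
\begin{equation}\label{var2}
\VV[Q^\circ(x,y)]\lesssim\frac1N,\qquad
\VV\bigl[\Lambda(\chi Q^\circ(\cdot,y))\bigr]\lesssim\frac{h^{2a-2}}N .
\end{equation}

\subsection{The reference points}
\begin{lem}\label{rank}
Let $(y_k)$ be a dense sequence of distinct points in
$B(x_0,r_0/2)\setminus\{x_0\}$. Under [A3] there is $J\ge2$ such that the smallest
singular value of the $J\times2$ matrix
$\partial_\vartheta F(x,\vartheta(x);\varpi)$ is bounded below, uniformly on
$\Theta$, for $x$ near $x_0$, and under small displacements of $y_1,\dots,y_J$. On
$\Theta_2$ this holds without [A3].
\end{lem}

\begin{proof}
At $x=x_0$, the $k$-th row is $\frac12Q(x_0,y_k)\,(P(y_k),1)$, where
\[
P(y)=\partial_b\log G_b(x_0,y)\big|_{b=b(x_0,y)} .
\]
We first show that $P$ is not constant on the punctured ball. Otherwise, for some
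$c_0$, the function $U(y)=(\partial_b-c_0)G_b(x_0,y)|_{b=b(x_0,y)}$ vanishes
there. As in \eqref{rep},
\[
U(y)=\int_0^1n_v(y)g_v(y-x_0)\frac{\dd v}v+U_1(y),\qquad
n_v(y)=\ee^{-\mu_0v}(\partial_b-c_0)\frac{v^b}{\Gamma(b)}\Big|_{b=b(x_0,y)},
\]
with $U_1\in C^s$. Choose a smooth $(0,1)$-atom $\chi\ne0$ with $\hat\chi\ge0$,
and put $f=\ell^{-2}\chi((\cdot-x_0)/\ell)$. The one-variable form of
\eqref{scale} is
\[
\Bigl|\int\Psi(y)g_v(y-x_0)f(y)\,\dd y\Bigr|\lesssim
\ell^{-2}\|\Psi\|_{(\ell\vee\sqrt v)}\min\{1,(\ell^2/v)^{1+s/2}\}.
\]
As in Lemma \ref{local}, we replace $b(x_0,y)$ by $a$ and $\ee^{-\mu_0v}$ by $1$,
and we extend the integral to $v>1$. The last step is allowed since $s>2a-2$. We
obtain
\[
0=\int Uf=(\partial_b-c_0)\Bigl[\frac{\ell^{2b-2}}{(2\pi)^2}
\int\hat\chi(\xi)|\xi|^{-2b}\dd\xi\Bigr]_{b=a}
+\OO\bigl((\ell^{2a-1}+\ell^s)|\log\ell|^C\bigr).
\]
As $\ell\to0$, the first term has exact order $\ell^{2a-2}|\log\ell|$. This
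contradicts $s>2a-2$. The argument does not involve $\sigma$, so for constant
$\alpha$ it can be run with an arbitrarily large exponent in place of $s$.

Thus each parameter gives rank two for some $J$. The admissible triples
$(\alpha,\nu,\mu_0)$ form a compact set for the uniform norm, and rank two is an
open condition. Hence one $J$ serves for all of them. Uniform continuity
completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{upper} and \ref{normal}}
\textbf{Step 1: localization.}
Let $\Omega_N$ be the event that $|\varepsilon_k(x)|\le\delta^{\gamma/2}$ at all
grid points of $B(x_0,r_0)$. If $a\ge a_0$, we also require
$|\wh Q-Q|\le\delta^{\gamma/2}$ at $(y_1,y_2)$ and at all pairs $(x,y_k)$ with $x$
near $x_0$. By \eqref{eps}, \eqref{var}, \eqref{Qhat}, \eqref{var2} and Gaussian
hypercontractivity, all these variables are $\OO(\delta)$ in every
$L^{q_1}(\PP)$. Since $\gamma<2$, the probability $\PP(\Omega_N^c)$ is negligible.
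The estimators are bounded, so we may work on $\Omega_N$. We write
$\|\xi\|=\EE[\xi^21_{\Omega_N}]^{1/2}$.

\medskip\noindent
\textbf{Step 2: the first estimator.}
We have $\partial_t\psi<0$. By \eqref{v} and the implicit function theorem,
$\wt\alpha-\alpha$ and $L(\wt\zeta-\zeta)$ are smooth functions of
$(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ near the origin. They vanish at the
origin and have uniformly bounded derivatives. On $\Omega_N$ each of them thus
equals $\sum_k\chi_k(x)\varepsilon_k(x)+\OO(\delta^\gamma)$ with bounded
deterministic $\chi_k$. Consider the pairs
\[
(e,K)=(\wt\zeta-\zeta,\,ML),\quad(\wt\nu-\nu,\,M/L),\quad
(L(\wt\zeta-\zeta),\,M),\quad(\wt\alpha-\alpha,\,M).
\]
For each of them, \eqref{eps} and \eqref{var} give
\begin{equation}\label{first}
\|\KK_he\|\lesssim\frac1{\sqrt NKh}+L^C\delta^\gamma,\qquad h_0\le h\le\bar h .
\end{equation}
By [A2], $h_1\vee h_2\le N^{-c}\bar h$. Hence $\KK_{\bar h}\wt\nu$ in (c) and
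$\KK_{\bar h}\wt\alpha$ in (d) estimate the respective constants with error
$\OO(N^{-c}\rho_N)$, and may be replaced by them. Since $\alpha=\zeta+\nu/L$, it
remains to show that
\begin{equation}\label{goal}
\|\mathcal S_K(\wt\phi,\check\phi)-\phi(x_0)\|\lesssim r(K),
\end{equation}
where $\phi\in\{\zeta,\nu\}$, the error $e=\wt\phi-\phi$ satisfies \eqref{first},
and $|e|\lesssim L\delta^{\gamma/2}$ on $\Omega_N$.

On $\Omega_N$ we have $|\log(\wh h/h_2)|\lesssim L\delta^{\gamma/2}$. The first
line of \eqref{S} can therefore be used only if $h_2\le2h_1$. In that case
\eqref{first} and \eqref{small} give
\[
\|\KK_{h_1}\wt\phi-\phi(x_0)\|\lesssim h_1^s+\frac1{\sqrt NKh_1}
+L^C\delta^\gamma\lesssim r(K).
\]
The second line can be used only if $h_2\ge h_1/2$. This implies
$a\ge(s+1)/2-o(1)\ge a_0$, and we assume it from now on.

\medskip\noindent
\textbf{Step 3: the second estimator.}
Since $\partial_{\mu_0}G_b<0$, we have $|\wt\varpi-\varpi|\lesssim
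L\delta^{\gamma/2}$ on $\Omega_N$ and $\|\wt\varpi-\varpi\|\lesssim L\delta$. Let
$B(x)$ and $B'(x)$ be the derivatives of $F$ in $\vartheta$ and in $\varpi$ at
$(x,\vartheta(x);\varpi)$. By Lemma \ref{rank}, the deterministic functions $B^+$
and $B^+B'$ are bounded in $C^s$ near $x_0$. We expand the definition of
$\check\vartheta$ to first order. As $B^+B$ is the identity, the term
$\wt\vartheta(x)-\vartheta(x)$ cancels. By \eqref{Qhat},
\begin{equation}\label{second}
\check\vartheta(x)-\vartheta(x)=B^+(x)(Q^\circ(x,y_k))_{k\le J}
-B^+(x)B'(x)(\wt\varpi-\varpi)+\OO(L^C\delta^\gamma)
\end{equation}
in the norm $\|\cdot\|$, uniformly in $x$. Also
$|\check\vartheta-\vartheta|\lesssim L\delta^{\gamma/2}$ on $\Omega_N$. In
particular, on $\Omega_N$ the estimators are defined and their truncation is
inactive.

\medskip\noindent
\textbf{Step 4: the combination.}
Since $|\wt\phi-\check\phi|\lesssim L\delta^{\gamma/2}$, \eqref{weights} allows us
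to replace $\wh h$ by $h=h_2$ at a cost $\OO(L^2\delta^\gamma)$. The measure
$\Lambda=\KK_{h_0}-\KK_h$ is an $(x_0,h)$-atom of bounded total variation, and
\begin{equation}\label{split}
\KK_{h_0}\check\phi+\KK_h(\wt\phi-\check\phi)-\phi(x_0)
=\{\KK_{h_0}\phi-\phi(x_0)\}+\KK_he+\Lambda(\check\phi-\phi).
\end{equation}
The first term on the right is $\OO(\delta^s)$. The second is bounded by
\eqref{first}. By \eqref{second} and \eqref{var2},
\begin{equation}\label{third}
\|\Lambda(\check\phi-\phi)\|\lesssim N^{-1/2}h^{a-1}+L\delta h^s+L^C\delta^\gamma .
\end{equation}
Now $N^{-1/2}h^{a-1}=1/(\sqrt NKh)\asymp r(K)$. The last two terms of
\eqref{third} are $\OO(N^{-c}r(K))$, by $s>a$ and \eqref{small}. This proves
\eqref{goal} and Theorem \ref{upper}.

\medskip\noindent
\textbf{Step 5: normal approximation.}
If $2a-1\ge s+\epsilon$, only the second line of \eqref{S} is used on $\Omega_N$.
By Steps 1--4,
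\[
\wh\phi-\phi_0=T+\OO(N^{-c}\rho_N)\quad\text{in }L^1(\PP),\qquad
\VV[T]\lesssim\rho_N^2 .
\]
Here $T$ is a linear combination of the $\varepsilon_k^\circ(x)$ and the
$Q^\circ(x,y_k)$, with deterministic coefficients whose absolute values sum to
$\OO(L)$. Write these variables as centred quadratic forms in one standard
Gaussian vector. By Lemma \ref{space} with $x=x'$ and by Lemma \ref{time}(i), the
matrix of each form has operator norm $\OO(1/N)$. Hence
$T=\sum_j\lambda_j(\xi_j^2-1)$ with independent standard normal $\xi_j$ and
$\max|\lambda_j|\lesssim L/N$.

For independent centred variables $Y_j$, the $L^1$ Berry--Esseen inequality
\cite[Chapter 4]{CGS} bounds the $d_W$-distance between $\sum Y_j$ and the centred
normal law of the same variance by $C\sum\EE|Y_j|^3/\sum\EE Y_j^2$. For $T$ this
bound is $\OO(L/N)=\OO(N^{-c}\rho_N)$. Theorem \ref{normal} follows. \qed

\subsection{Proof of Theorem \ref{lower}}\label{seclow}
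We take $\theta_0=\theta_1=\eta_1=\mu_0=0$, $\theta_2=1$ and $X_0=0$. Fix
$\chi\in C_c^\infty(B(0,1))$ with $0\le\chi\le1=\chi(0)$, and put
$\chi_h=\chi((\cdot-x_0)/h)$ for $\delta\le h\le r_0$. We compare
\[
(\alpha,\nu)=(a,0)\qquad\text{with}\qquad
(\alpha,\nu)=(a+\epsilon_1\chi_h,\ \epsilon_2\chi_h),
\]
where $L|\epsilon_1|+|\epsilon_2|\le1$. Let $X$ and $X+Y$ be the two solutions,
driven by the same Brownian motions. Let $\Sigma_0$ and $\Sigma_1$ be the
covariance matrices of the two samples, and let $\mathbf Y$ be the vector of grid
values of $Y$. The matrix $\Sigma_0$ is invertible by Step 2 below. Constants may
now depend on $a$.

\medskip\noindent
\textbf{Step 1: reduction to $\mathcal I=\EE[\mathbf Y^{\mathsf T}\Sigma_0^{-1}\mathbf Y]$.}
Multiply the grid values of $X$ and of $Y$ by $\Sigma_0^{-1/2}$, and write the
results as linear images of the underlying white noise under operators $A_0$ and
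$A_1$. Then $A_0A_0^*$ is the identity and $\|A_1\|_{\rm HS}^2=\mathcal I$. Hence
\[
\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-\mathrm{Id}\|_{\rm HS}
=\|A_0A_1^*+A_1A_0^*+A_1A_1^*\|_{\rm HS}\le2\sqrt{\mathcal I}+\mathcal I .
\]
If $\mathcal I$ is below a small absolute constant, the Kullback--Leibler
divergence is $\OO(\mathcal I)$. By Pinsker's inequality, the total variation
distance of the two samples is then at most $1/2$.

\medskip\noindent
\textbf{Step 2: aliasing.}
The functions $e_k$ with $k\in\{1,\dots,M-1\}^2$ form a basis of the grid
functions. Write $f_k$ for the coordinates of $f$ in this basis. On the grid,
$e_{k'}$ vanishes if a component of $k'$ is divisible by $M$. Otherwise
$e_{k'}=\pm e_k$ for the unique $k$ whose components are congruent to those of
$k'$ up to sign modulo $2M$. We denote this relation by $k'\sim k$.

Thus $X_k(t)$ is the Ornstein--Uhlenbeck process $\langle X_t,e_k\rangle$ plus
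independent aliased modes. Dropping the latter decreases the covariance matrix.
Since $\mu_k\Delta\lesssim1$, the innovations of $\langle X_{t_i},e_k\rangle$ have
variance $\asymp\Delta|k|^{-2a}$. Consequently
\begin{equation}\label{CM}
\mathcal I\lesssim N\sum_k|k|^{2a}\sum_{i=1}^N
\EE\bigl[(Y_k(t_i)-\ee^{-\mu_k\Delta}Y_k(t_{i-1}))^2\bigr].
\end{equation}
With $\epsilon(l)=\epsilon_2-\epsilon_1\log\mu_l$, we have
\[
Y_k(t)=\sum_l\int_0^t\sum_{k'\sim k}\pm\,\ee^{-\mu_{k'}(t-u)}c_{k'l}\,\dd w_l(u),
\qquad
c_{k'l}=\mu_l^{-a/2}\int_D(\ee^{\epsilon(l)\chi_h/2}-1)e_le_{k'} .
\]
All frequencies in $e_le_{k'}$ have modulus at least $\pi|k'-l|$. Integration by
parts gives, for every $j$,
\begin{equation}\label{coef}
|c_{k'l}|\le C_j|l|^{-a}|\epsilon(l)|\ee^{|\epsilon(l)|}h^2(1+h|k'-l|)^{-j}.
\end{equation}
The term $k'=k$ contributes $\OO(\Delta\sum_lc_{kl}^2)$ to the expectation in
\eqref{CM}. All other terms have $|k'|\ge M$, and
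$\sum_{k'\sim k}(1+h|k'-l|)^{-3}\lesssim1$ because $hM\ge1$. By the
Cauchy--Schwarz inequality and It\^o's isometry, they contribute at most
$C\sum_l\sum_{k'\sim k,\,k'\ne k}(1+h|k'-l|)^3|k'|^{-2}c_{k'l}^2$. With
$\Phi(t)=\min\{t^{2a},M^{2a+2}t^{-2}\}$, we arrive at
\[
\mathcal I\lesssim N\sum_{k',l\in\mathbb N^2}\Phi(|k'|)(1+h|k'-l|)^3c_{k'l}^2 .
\]

\medskip\noindent
\textbf{Step 3: summation.}
As $1/h\le M$, we have
$\Phi(|k'|)\lesssim\Phi(|l|+1/h)(1+h|k'-l|)^{2a+2}$. Summing over $k'$ with
\eqref{coef} yields
\[
\mathcal I\lesssim Nh^2\sum_l|l|^{-2a}\,\Phi(|l|+1/h)\,
\epsilon(l)^2\ee^{2|\epsilon(l)|}.
\]
Here $\epsilon(l)=\epsilon_2-L\epsilon_1-2\epsilon_1\log(\pi|l|/M)$, and
$\ee^{2|\epsilon(l)|}\lesssim(1+|l|/M)^a$ for large $N$. For $|l|>1/h$ we have
$|l|^{-2a}\Phi(|l|+1/h)\lesssim(1+|l|/M)^{-2a-2}$. Therefore
\begin{equation}\label{info}
\mathcal I\lesssim Nh^2\Bigl\{M^2\bigl(\epsilon_1^2+(\epsilon_2-L\epsilon_1)^2\bigr)
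+h^{-2a}\sum_{|l|\le1/h}|l|^{-2a}\epsilon(l)^2\Bigr\}.
\end{equation}
The two terms correspond to the two estimators of Section \ref{sec3}.

\medskip\noindent
\textbf{Step 4: the alternatives.}
Let $h=h_1\vee h_2$ and $\epsilon=c_0r(K)$ with a small constant $c_0$. We take
\[
(K,\epsilon_1,\epsilon_2)=(ML,\ \epsilon,\ 0),\qquad
(M/L,\ \epsilon/L,\ \epsilon),\qquad(M,\ 0,\ \epsilon).
\]
Since $s>1$, we have $h\ge N^c\delta$ and $\epsilon\le N^{-1/2}$. Also
$r(K)\le h^s$, so all three alternatives belong to $\Theta$. The first belongs to
$\Theta_1$ and the third to $\Theta_2$.

In each case the first term in the braces of \eqref{info} is
$\OO(K^2\epsilon^2)$, and $|\epsilon(l)|\lesssim\epsilon\log(2|l|)$. If $a>1$, the
second term is $\OO(h^{-2a}\epsilon^2)=\OO(K^2\epsilon^2)$, because $h\ge h_2$. If
$a\le1$, it is $\OO(h^{-2}L^3\epsilon^2)=\OO(K^2\epsilon^2)$. Hence
\[
\mathcal I\lesssim Nh^2K^2\epsilon^2=c_0^2 .
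\]
For small $c_0$, Step 1 bounds the total variation distance by $1/2$. Under one
of the two parameters, any estimator therefore misses its target by at least half
the difference of the targets, with probability at least $1/4$. The differences
are $\epsilon_1$ for $\alpha(x_0)$ and $\epsilon_2$ for $\nu(x_0)$. The three
alternatives prove (c), (b) and (d), in this order, and the first two together
prove (a). \qed

\end{document}
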